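\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ph}{\widehat{\mathrm{P}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ins}{\mathrm{ins}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\eh}{\hat{\epsilon}}
\newcommand{\et}{\tilde{\epsilon}}

\begin{document}

\title{Blind Construction of Minimal Predictors for Weak Bernoulli Sequences, and Why They Cannot Always Be Recursive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to learn the causal states of a discrete random sequence, its
minimal sufficient statistic for prediction, when there may be a continuum of
them. We give a linear-time algorithm whose output converges to the causal
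states of every weak Bernoulli process, however slowly it mixes. From $N$
symbols its forecasts have error $o(1/\sqrt{\log N})$, which is the best
possible rate for this class. We then prove two impossibility results. No
procedure converges to the causal states of every $\rho$-mixing process. And
there is a hidden Markov model with four hidden states for which no finite-state
predictor is nearly sufficient, nearly minimal and nearly recursive all at once,
even when the model is known. The last phase of our algorithm attains all three
properties in the limit whenever they are compatible.
\end{abstract}

\section{Introduction}

Whoever models a text, a spike train or a coarse-grained orbit would like to
keep those features of its past that matter for its future, and no others. The
causal states \cite{CY,SC} do exactly this. Shalizi and Shalizi \cite{CSSR}
proposed an algorithm, CSSR, for learning them from one realization. They asked
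three things of its output: that it be \emph{sufficient} for prediction, that it
be \emph{minimal}, and that it be \emph{recursive}, i.e., updated by a
deterministic machine. Their convergence result assumes finitely many causal
states, each with a synchronizing word. But even a two-state hidden Markov model
(HMM) can have a continuum of causal states \cite{Blackwell}.

In this paper we work out how much of that program survives in the continuum.
Sufficiency and minimality survive for every weak Bernoulli process and every
ergodic HMM with finitely or countably many hidden states (Theorem
\ref{thm:main}), at an optimal rate of prediction (Theorem \ref{thm:rate}). They
cannot be guaranteed under the neighboring conditions of $\rho$-mixing or very
weak Bernoullicity (Theorem \ref{thm:rho}). Recursion does not survive even for
finite HMMs (Theorem \ref{thm:rec}). That last obstruction is geometric, and
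applies to every method that returns a finite deterministic machine, whatever
its data or running time.

\section{Nearly Optimal Predictors}

Let $X_t$, $t\in\mathbb{Z}$, be a stationary process on an alphabet $\A$ of size
$k\ge2$. Write $X^-=X_{-\infty}^0$ and $X^+=X_1^\infty$, with laws $\Prob^-$ and
$\Prob^+$. If $Q$ is a law on sequences or on long words, $Q(v)$ is the
probability of beginning with the word $v$, and $Q(v|u)=Q(uv)/Q(u)$. We take
$Q(\cdot|u)$ to be uniform if $Q(u)=0$. Total variation distance is
$\|Q-R\|=\sup_A|Q(A)-R(A)|$.

The \emph{causal state} $S_t$ is the conditional law of $X_{t+1}^\infty$ given
$X_{-\infty}^t$, and $S=S_0$. It is sufficient and minimal by construction. It is
recursive because $S_j=S(\cdot|X_1^j)$ almost surely.

A \emph{finite statistic} is a measurable map $\eta$ from pasts to a finite set.
Put $\eta_t=\eta(X_{-\infty}^t)$. Give each non-empty word the weight
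$c_v=(2k)^{-|v|}$, so that $\sum_v c_v=1$. We measure the failure of each of the
three properties by a defect:
\begin{align*}
\ins(\eta)&=\inf_\psi \E\sum_v c_v\bigl(S(v)-\psi_v(\eta_0)\bigr)^2
 &&\text{(insufficiency)},\\
\red(\eta)&=\inf_\phi \Prob\bigl(\eta_0\ne\phi(S)\bigr)
 &&\text{(redundancy)},\\
\rec(\eta)&=\min_T \Prob\bigl(\eta_1\ne T(\eta_0,X_1)\bigr)
 &&\text{(failure of recursion)}.
\end{align*}
Here $\psi_v$ takes values in $[0,1]$ and $\phi$ is measurable. Replacing $S(v)$
in the first line by the indicator that $X^+$ begins with $v$ gives the Brier
score $\loss(\eta)$. It differs from $\ins(\eta)$ by a constant not depending on
$\eta$. The defects are \emph{stable}: changing $\eta$ on a set of probability
$\delta$ changes $\ins$ and $\red$ by at most $\delta$, and $\rec$ by at most
$2\delta$.

Say that a sequence of finite statistics \emph{converges to the causal states} if
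$\ins\to0$ and $\red\to0$. That is, $S$ can nearly be calculated from the
statistic, and the statistic can nearly be calculated from $S$. With finitely
many causal states, this says that the probability of misclassifying a past goes
to zero. The second condition is the demanding one. The last $L$ symbols form a
recursive statistic with $\ins\to0$ for every process, but for a fair coin they
are $L$ useless bits.

Finally, define the \emph{irreducible defect} of the process as
\[
D^*=\inf_\phi\bigl[\ins(\phi(S))+\rec(\phi(S))\bigr],
\]
the infimum being over finite-valued measurable $\phi$. By stability, every
finite statistic satisfies
\begin{equation}\label{eq:defect}
\ins(\eta)+\rec(\eta)+3\,\red(\eta)\ge D^*.
\end{equation}
So all three defects can be driven to zero together if and only if $D^*=0$. This
holds, for instance, if $S$ takes countably many values, or if $S$ determines the
whole past.

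\section{Causal-State Rounding Reconstruction}

Our algorithm, CSRR, estimates the distribution of the future after each context
and then rounds it. Contexts receive the same label when their rounded forecasts
agree. The grid must be coarser than the error of the forecasts, or the labels
will record that error and become redundant. The difficulty is to know how large
the error is when nothing is known about the speed of mixing.

Given a sample $\bar x$ of length $N$, put
\[
L=\lfloor\tfrac16\log_k N\rfloor,\qquad B=\lceil\log L\rceil .
\]
Let $\V$ be the set of words of length $1$ to $F$, where $F$ is the largest
integer for which $|\V|\le\sqrt B$. (Until $F\ge1$, return a constant statistic.)
For an \emph{offset} $\theta\in\{0,1/B,\dots,(B-1)/B\}$ and $p\in[0,1]^\V$, let
\[
q_\theta(p)=\bigl(\lfloor Bp(v)+\theta\rfloor\bigr)_{v\in\V}.
\]
The possible values of $q_\theta$ are the \emph{labels}. Call $p$
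\emph{borderline} for $\theta$ if some $Bp(v)+\theta$ is at distance less than
$1/(2B)$ from an integer. Each coordinate can cause this for at most one offset,
so $p$ is borderline for at most $|\V|$ of the $B$ offsets.

The algorithm has three phases, shown in Figure \ref{fig:pseudo}. Phase I counts
words. Phase II forecasts from every context length below $L$, takes the median
of these forecasts, and rounds it. The median matters because we cannot vouch for
any one context length, only for most of them. Phase III seeks recursion by
\emph{merging} labels. Splitting them, as CSSR does, could destroy minimality.

\begin{figure}[ht]
\framebox{\begin{minipage}{0.95\columnwidth}
\textbf{Algorithm} CSRR$(\A,\bar x)$
\begin{tabbing}
III. \= \kill
I. \> Counting:\\
\> $\Ph\leftarrow$ relative frequencies of the words of length $2L$ in $\bar x$\\
II. \> Rounding:\\
\> \textbf{for} \= each $u\in\A^L$ and $v\in\V$\\
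\> \> $m_u(v)\leftarrow$ median over $0\le j<L$ of
 $\Ph(v\,|\,\text{last $j$ symbols of }u)$\\
\> $\theta\leftarrow$ the offset minimizing $\Ph\{u: m_u\text{ is borderline}\}$\\
\> $\eh(u)\leftarrow q_\theta(m_u)$ for each $u\in\A^L$\\
III. \> Merging:\\
\> $g\leftarrow$ the map from labels to labels minimizing
 $\widehat{\loss}(g\circ\eh)+\widehat{\rec}(g\circ\eh)$\\
\> $\et\leftarrow g\circ\eh$\\
\> \textbf{return} $\eh$ and $\et$
\end{tabbing}
\end{minipage}}
\caption{\label{fig:pseudo}\small Pseudo-code for CSRR. The outputs are applied
to the last $L$ symbols of a past. The quantities $\widehat{\loss}$ and
$\widehat{\rec}$ are computed under $\Ph$, with the first $L$ symbols as the past,
the last $L$ as the future, and the sum over $v$ restricted to $|v|\le L$.}
\end{figure}

\subsection{Time Complexity}

Phase I makes one pass through the data, filling a table with
$k^{2L}\le N^{1/3}$ entries. Phase II reads only this table, and takes time
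$N^{1/3+o(1)}$. There are $M=(B+1)^{|\V|}=L^{o(1)}$ labels, so Phase III considers
$M^M=N^{o(1)}$ maps. For each of them the best $\psi$ is a conditional frequency
and the best $T$ is a majority vote, both found in time $N^{1/3+o(1)}$. The total
is $O(N)$ arithmetic operations.

\section{Convergence and Its Limits}

We assume two things about the process.
\begin{enumerate}
\item It is stationary and ergodic.
\item The joint law of $(X^-,X^+)$ is absolutely continuous with respect to
$\Prob^-\times\Prob^+$. Equivalently, $S\ll\Prob^+$ almost surely.
\end{enumerate}
Let $\beta(g)$ be the total variation distance between the law of
$(X^-,X_{g+1}^\infty)$ and the product of its marginals. The process is
\emph{weak Bernoulli}, or $\beta$-mixing, if $\beta(g)\to0$. Such processes are
ergodic. Their connection with absolute continuity is classical \cite{Berbee},
and we give the short argument we need.

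\begin{lemma}\label{lem:class}
Hypothesis 2 holds for every weak Bernoulli process, for every process with
$I[X^-;X^+]<\infty$, and for every stationary HMM with finitely or countably many
hidden states.
\end{lemma}

\begin{proof}
Let $C$ be null for $\Prob^-\times\Prob^+$. Write a future as $(w,z)$, where $w$
consists of its first $g$ symbols, and let $p(w|z)$ be the conditional probability
of $w$ given $z$ under $\Prob^+$. Let $C'$ consist of the pairs $(x,z)$ such that
$(x,w,z)\in C$ for some $w$ with $p(w|z)>0$. By Fubini's theorem, $C'$ is null for
the product of the laws of $X^-$ and $X_{g+1}^\infty$. Since
$p(X_1^g|X_{g+1}^\infty)>0$ almost surely,
\[
\Prob\bigl((X^-,X^+)\in C\bigr)\le\Prob\bigl((X^-,X_{g+1}^\infty)\in C'\bigr)\le\beta(g).
\]
Letting $g\to\infty$ settles the first case. The second follows from the
definition of mutual information. In an HMM, the law of the future from a hidden
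state of stationary probability $\pi>0$ is at most $\Prob^+/\pi$, and $S$ is a
mixture of these laws.
\end{proof}

In the next theorem the sample is held fixed, and probabilities and defects refer
to a fresh realization. We write $m$ for $m_u$ at $u=X_{-L+1}^0$.

\begin{theorem}\label{thm:main}
Under Hypotheses 1 and 2, for almost every sample path, the following hold as
$N\to\infty$.
\begin{enumerate}
\item[(a)] $\Prob(\eh\ne q_\theta(S))\to0$, and $\eh$ converges to the causal states.
\item[(b)] For every $c>0$,
$\Prob\bigl(\max_{a\in\A}|m(a)-S(a)|>c/\sqrt{\log N}\bigr)\to0$.
\item[(c)] $\red(\et)\to0$ and $\ins(\et)+\rec(\et)\to D^*$.
\end{enumerate}
\end{theorem}

To prove this, we first show that word frequencies converge, with no rate. We
then show that this alone forces most \emph{conditional} frequencies to converge
at a known rate. For weak Bernoulli processes the first step is a special case of
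a theorem of Marton and Shields \cite{MS}.

\begin{lemma}\label{lem:freq}
Let $\Delta$ be the total variation distance between $\Ph$ and the true law of
$X_1^{2L}$. Under Hypotheses 1 and 2, $\Delta\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $N'=N-2L+1$ and $\bar S=\frac1{N'}\sum_{t=0}^{N'-1}S_t$. Fix $w\in\A^{2L}$.
Along each residue class of $t$ modulo $2L$, the variables
$1\{X_{t+1}^{t+2L}=w\}-S_t(w)$ are martingale differences bounded by $1$. By
Azuma's inequality, their sum exceeds $N^{3/5}$ in absolute value with probability
at most $2\exp(-N^{1/5}/2)$. A union bound and the Borel--Cantelli lemma show that
almost surely, for large $N$,
\[
\sum_{w\in\A^{2L}}|\Ph(w)-\bar S(w)|\le N^{1/3}\cdot2L\cdot N^{3/5}/N'\to0 .
\]
The densities $dS_t/d\Prob^+$ form a stationary ergodic sequence of unit vectors
in the separable Banach space $L^1(\Prob^+)$, with mean the constant function $1$.
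Birkhoff's theorem holds for integrable Banach-valued sequences
\cite[sec.~4.2]{Krengel}, so $\|\bar S-\Prob^+\|\to0$ almost surely.
\end{proof}

The second step uses the Hellinger supermartingale of \cite{KLS}, taken over
blocks.

\begin{lemma}\label{lem:hell}
Let $Q,R$ be laws on $\A^{2L}$, let $1\le F\le L$, and draw $Y$ from $Q$. Let $d_j$
be the total variation distance between $Q(\cdot|Y_1^j)$ and $R(\cdot|Y_1^j)$ on
the next $F$ symbols. Put $\Lambda=R(Y)/Q(Y)$ and
$\Sigma=F^{-1}\sum_{0\le j<L}d_j^2$. Then
\begin{equation}\label{eq:hell}
\E\bigl[\sqrt\Lambda\,e^{\Sigma/2}\bigr]\le1 .
\end{equation}
\end{lemma}

\begin{proof}
With $\Lambda_j=R(Y_1^j)/Q(Y_1^j)$ we have
\[
\E\bigl[\sqrt{\Lambda_{j+n}}\,\big|\,Y_1^j\bigr]
=\sqrt{\Lambda_j}\sum_{|v|=n}\sqrt{Q(v|Y_1^j)R(v|Y_1^j)} .
\]
The sum is at most $1$. For $n=F$ it is at most $\sqrt{1-d_j^2}\le e^{-d_j^2/2}$.
Fix a residue $r$, cut $Y$ at the positions $j\equiv r\pmod F$, and condition
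successively from the right. This gives
$\E[\sqrt\Lambda\exp(\frac12\sum_{j<L,\,j\equiv r}d_j^2)]\le1$. Now average over
$r$ and use the convexity of the exponential.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a sample path on which $\Delta\to0$.

(a) Apply Lemma \ref{lem:hell} conditionally on $X^-$, with $Q=S$, $R=\Ph$ and
$Y=X_1^{2L}$. Then
\[
\Lambda=\frac{\Ph(Y)}{\Prob^+(Y)}\cdot\frac{\Prob^+(Y)}{S(Y)} .
\]
The first factor tends to $1$ in probability, since its mean distance from $1$ is
at most $2\Delta$. The reciprocal of the second converges almost surely to the
finite density $dS/d\Prob^+$, by martingale convergence and Hypothesis 2. So
$1/\Lambda=O_P(1)$. By \eqref{eq:hell} and Markov's inequality,
$\Prob(\Sigma>2y)\le\Prob(\Lambda<e^{-y})+e^{-y/2}$, and hence $\Sigma=O_P(1)$.

Put $\delta=1/(3B^2)$. The fraction of $j<L$ with $d_j>\delta$ is at most
$F\Sigma/(L\delta^2)$. It tends to zero in probability, and so in mean. By
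stationarity, $d_j$ has the same law as the distance $d_j'$ between $S$ and
$\Ph(\cdot|X_{-j+1}^0)$ on $F$ symbols. So the mean fraction of $j<L$ with
$d'_j>\delta$ also tends to zero. Whenever this fraction is below one half, every
median satisfies $|m(v)-S(v)|\le\delta$. Therefore
\begin{equation}\label{eq:median}
\Prob\Bigl(\max_{v\in\V}|m(v)-S(v)|>\delta\Bigr)\to0 .
\end{equation}

Averaging over offsets shows that, for the chosen $\theta$, the forecast $m$ is
borderline with $\Ph$-probability at most $|\V|/B\le B^{-1/2}$. Its true
probability of being borderline is thus at most $B^{-1/2}+\Delta$. If $m$ is not
borderline and is within $\delta$ of $S$ in each coordinate, then
$q_\theta(m)=q_\theta(S)$. Hence $\Prob(\eh\ne q_\theta(S))\to0$, and
$\red(\eh)\to0$. The label $q_\theta(S)$ determines $S(v)$ to within $1/B$ for
$|v|\le F$, so $\ins(q_\theta(S))\le B^{-2}+2^{-F}$. By stability, $\ins(\eh)\to0$.

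(b) Use Lemma \ref{lem:hell} twice, with horizon $1$. First take $Q=S$ and
$R=\Prob^+$, and call the distances $a_j$. They do not depend on $N$, and as above
their partial sums of squares are $O_P(1)$. So $\sum_j a_j^2<\infty$ almost
surely. For every $n$, the fraction of $j<L$ with $a_j>c/\sqrt L$ is at most
$n/L+c^{-2}\sum_{j\ge n}a_j^2$. This fraction therefore tends to zero.

Next take $Q=\Prob^+$ and $R=\Ph$, and call the distances $b_j$. Here
$\E\sqrt\Lambda\ge\E\min(\Lambda,1)=1-\Delta$, so \eqref{eq:hell} gives
$\E[\sqrt\Lambda(e^{\Sigma/2}-1)]\le\Delta$. Since $\Lambda\to1$ in probability,
$\Sigma\to0$ in probability. The fraction of $j<L$ with $b_j>c/\sqrt L$ is at most
$\Sigma/c^2$, and also tends to zero. The triangle inequality and the median
argument leading to \eqref{eq:median} now give (b), because $c$ is arbitrary and
$L$ is of order $\log N$.

(c) By (a), $\et$ agrees with $g(q_\theta(S))$ with probability tending to one. So
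$\red(\et)\to0$, and \eqref{eq:defect} gives
$\liminf[\ins(\et)+\rec(\et)]\ge D^*$.

Conversely, fix a finite-valued $\phi$. Regard $S$ as the point $(S(v))_v$ of a
countable product of unit intervals. After a change on a set of arbitrarily small
probability, we may assume that the cells of $\phi$ have boundaries of probability
zero. By (a) there are maps $\psi_N$ with $\psi_N(\eh)\to S$ in probability. Hence
$\phi(\psi_N(\eh))=\phi(S)$ with probability tending to one. For large $N$,
$\phi\circ\psi_N$ is, up to renaming its values, among the maps tried in Phase
III. Both $\loss$ and $\rec$ are infima of expectations of $[0,1]$-valued
functions. So the criterion of Phase III is within $2\Delta+2^{-L}$ of
$\loss+\rec$, uniformly over those maps. Stability now gives
$\limsup[\ins(\et)+\rec(\et)]\le D^*$.
\end{proof}

\subsection{The Rate Is Optimal}

Part (b) holds with no assumption on the mixing rate. It cannot be improved.

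\begin{theorem}\label{thm:rate}
Let $r_N>0$ satisfy $\liminf r_N\sqrt{\log N}=0$. Consider any forecaster that sees
$N$ training symbols and the last $N$ symbols of an independent past. There are a
weak Bernoulli process on four letters, and a letter $a$, such that its forecast
of $S(a)$ errs by at least $r_N$ with a probability whose upper limit is at least
$1/2$.
\end{theorem}

\begin{proof}
Choose $N_j\to\infty$ so that $\varepsilon_j=2r_{N_j}$ and
$D_j=\lceil2\log_2N_j\rceil$ satisfy $\sum_j\varepsilon_j\sqrt{D_j}\le1/4$. Let
$X_t=(V_t,W_t)$, where the $V_t$ are independent fair bits. Given $V$, let the bits
$W_t$ be independent, with
\[
\Prob(W_{t+1}=1|V)=\tfrac12+\sum_j\varepsilon_jf_j(V_{t-D_j+1}^t),
\]
where each $f_j$ takes the values $\pm1$.

Changing the past $X^-$ changes this probability by at most
$e_t=2\sum_{j:D_j>t}\varepsilon_j$. By Minkowski's inequality,
$\sum_{t\ge0}e_t^2<\infty$. All the probabilities lie in $[1/4,3/4]$, so the laws of
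$X_{g+1}^\infty$ after any two pasts have Kullback--Leibler divergence at most
$\frac{16}3\sum_{t\ge g}e_t^2$. By Pinsker's inequality, the process is weak
Bernoulli.

Now draw all values of all the $f_j$ as independent fair signs, and take $N=N_j$
and $a=(1,1)$. The observed data involve $f_j$ at $2N$ windows of $V$. Each of these
equals the current window $V_{-D_j+1}^0$ with probability $2^{-D_j}$. If none does,
the sign $f_j(V_{-D_j+1}^0)$ is independent of the data, of $V$ and of the other
signs. Flipping it moves $S(a)$ by $2r_N$. So the error is at least $r_N$ with
probability at least $1/2-1/N$. The reverse Fatou lemma yields a fixed choice of
the $f_j$ with the stated property.
\end{proof}

\subsection{Weaker Mixing Is Not Enough}

A process is \emph{$\rho$-mixing} if the maximal correlation $\rho(g)$ between
square-integrable functions of $X^-$ and of $X_{g+1}^\infty$ tends to zero. This
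implies strong ($\alpha$-) mixing. A \emph{procedure} is any map from samples to
finite statistics, each of which depends on finitely many symbols of the past.

\begin{theorem}\label{thm:rho}
Suppose a procedure has $\ins\to0$ in probability for every $\rho$-mixing Markov
chain of finite order on eight letters. Then there is a $\rho$-mixing process on
the same letters for which, along a sequence of sample sizes, $\red>1/3$ with
probability tending to one. This process is a stationary function of an IID
sequence, and so is very weak Bernoulli \cite{Shields}.
\end{theorem}

\begin{proof}
Let $X_t=(Y_t,V_t,W_t)$, where all the $Y_t$ and $V_t$ are independent fair bits.
Independently of them, let the $J_t$ be IID with $\Prob(J_t=j)=2^{-j}$ for $j\ge1$.
With $b_j=j+4$ and lags $D_j$ to be chosen, define \emph{masks} and outputs by
\[
M_{j,t}=\prod_{i=1}^{b_j}V_{t-iD_j},\qquad W_{t+1}=Y_t\,M_{J_t,t}.
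\]
Call this process $\Prob_\infty$. Let $\Prob_j$ be the process in which each
$M_{i,t}$ with $i\ge j$ is replaced by an independent coin of mean $2^{-b_i}$. It
depends only on $D_1,\dots,D_{j-1}$. It is a Markov chain of finite order, and it is
finitely dependent, hence $\rho$-mixing.

Under $\Prob_j$, the conditional probability that $W_1=1$ given the past is zero
when $Y_0=0$. When $Y_0=1$ it is at least $\sum_{i\ge j}2^{-i-b_i}>0$. A statistic
with small enough $\ins$ therefore lets us guess $Y_0$ correctly with probability at
least $7/8$. Choose $N_j>N_{j-1}$ so that, under $\Prob_j$, the procedure returns
such a statistic from $N_j$ symbols with probability at least $1-1/j$. Choose
$n_j\ge\max(N_j,n_{j-1})$ so that every possible output at this sample size depends
only on the last $n_j$ symbols. Set $D_j=b_{j-1}D_{j-1}+n_j+1$, starting from
$D_0=0$.

The lags of the masks with index at least $j$ differ by more than $n_j$ from each
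other, from zero, and from the lags of earlier masks. Within a block of length
$n_j$, these masks therefore read distinct bits of $V$, which affect nothing else
in the block. So $\Prob_\infty$ and $\Prob_j$ give the same law to such a block. It
follows that under $\Prob_\infty$ too, with probability at least $1-1/j$, the output
at size $N_j$ lets us guess $Y_0$ with probability at least $7/8$.

Under $\Prob_\infty$, however, the causal state usually forgets $Y_0$. Put
$M^*=\max_jM_{j,0}$, so that $\Prob(M^*=1)\le1/16$. The future is a function of
$(V_{-\infty}^0,Y_0M^*)$ and of variables independent of the past. So $S$ is a
function of that pair, and given $M^*=0$ the bit $Y_0$ is fair and independent of
$S$. No function of $S$ guesses $Y_0$ with probability above $17/32$. The output thus
has $\red\ge7/8-17/32>1/3$.

It remains to check that $\Prob_\infty$ is $\rho$-mixing. The past is a function of
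the IID variables $\xi_t=(Y_t,V_t,J_{t-1})$, $t\le0$. For $g\ge1$, the future
$X_{g+1}^\infty$ is a function of $\xi_1^\infty$ and $(\xi_s)_{s\in R}$, where $R$ is
the set of times $s\le0$ read by the masks $M_{J_t,t}$ with $t\ge g$. The set $R$ is
determined by $\xi_1^\infty$, and for every $s$,
\[
\Prob(s\in R)\le\delta(g):=\sum_{j:\,b_jD_j\ge g}b_j2^{-j}\to0 .
\]
Take a mean-zero, square-integrable function $f$ of the past, with Hoeffding's
orthogonal decomposition $f=\sum_Af_A$ over non-empty finite sets of times. Its
conditional expectation given $\xi_1^\infty$ and $(\xi_s)_{s\in R}$ is
$\sum_{A\subseteq R}f_A$. This has second moment
$\sum_A\Prob(A\subseteq R)\,\E f_A^2\le\delta(g)\,\E f^2$. Hence
$\rho(g)\le\sqrt{\delta(g)}$.
\end{proof}

\subsection{Recursion Can Be Impossible}

Any two of our three defects can be made small together. The last $L$ symbols handle
$\ins$ and $\rec$, a constant handles $\red$ and $\rec$, and a fine rounding of $S$
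handles $\ins$ and $\red$. Since $S$ itself has all three properties, one might expect
some rounding of it to come close to all three. This is false.

\begin{theorem}\label{thm:rec}
There is a stationary HMM, with four hidden states, a finite alphabet and strictly
positive transition probabilities, for which $D^*>0$. In particular, no sequence of
statistics updated by finite deterministic machines converges to its causal states.
\end{theorem}

The causal states in our example will be points in space, on which most symbols act
by a rigid motion followed by shrinking. A recursive partition that keeps two points
together must also keep their images together. We choose the motions so that the
images of any sizable set of pairs include almost all pairs at the shrunken distance
in a fixed ball. Chaining such pairs end to end more than undoes the shrinking. The
cells are thereby forced to grow until they are too large to predict well.

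We need one outside result, due to Lubotzky, Phillips and Sarnak \cite{LPS}. Take the
six rotations by $\pm\arccos(-3/5)$ about the coordinate axes of $\mathbb{R}^3$.
Averaging over them has norm $\sqrt5/3$ on the mean-zero functions in
$L^2(\mathbb{S}^2)$.

\begin{proof}
\emph{The motions.} Let $G$ be the list of all products of $48$ of these six
rotations, and let $\kappa=10^{-6}>(\sqrt5/3)^{48}$. Every irreducible representation
of $SO(3)$ occurs in $L^2(\mathbb{S}^2)$. So in every continuous unitary
representation, the average over $G$ is within $\kappa$ of the Haar average in operator
norm. Let $\tau$ be translation by a fixed vector of length $3$, and consider the rigid
motion
\[
\gamma=O_3\,\tau\,O_2\,\tau\,O_1\,\tau\,O_0 .
\]
Let $\Gamma$ be its law when the $O_i$ are independent and uniform on $G$. Let $\sigma$
be its law when they are independent and Haar distributed.

A \emph{frame} is a point $(v,e)\in\mathbb{R}^3\times\mathbb{S}^2$. Let $\mu$ be the
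product of Lebesgue measure and the uniform probability on the sphere. A motion with
linear part $O$ sends $(v,e)$ to $(\gamma v,Oe)$, preserving $\mu$. Write $\Pi_\Gamma$
and $\Pi_\sigma$ for the averaged push-forward operators, on either $L^2(\mathbb{R}^3)$
or $L^2(\mu)$. Replacing the four averages one at a time gives
\begin{equation}\label{eq:gap}
\|\Pi_\Gamma-\Pi_\sigma\|_{\mathrm{op}}\le4\kappa .
\end{equation}

Under $\sigma$, the partial products $O_3,\ O_3O_2,\ O_3O_2O_1,\ O_3O_2O_1O_0$ are
independent and Haar distributed. So $\gamma v=Ov+\xi$, where $O$ is Haar and $\xi$ is
an independent sum of three independent uniform steps of length $3$. The density of
$\xi$ equals $d_0=1/(216\pi)$ on $|\xi|\le3$, and is at most $d_0$
everywhere.\footnote{Each coordinate of a unit step is uniform on $[-1,1]$. A coordinate
of the sum of three thus has density $h(x)=(3-x^2)/8$ on $[0,1]$ and $(3-x)^2/16$ on
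$[1,3]$. The spatial density at radius $r$ is $-h'(r)/(2\pi r)$, which is $1/(8\pi)$ for
$r\le1$ and smaller beyond. Now rescale by $3$.}

\emph{The model.} The alphabet has one symbol for each element of $G^4$, which we
identify with its motion $\gamma$, and six more symbols $(i,\pm)$, $i=1,2,3$. Attach to
each symbol $a$ a probability $p_a(v)$ and a map $f_a(v)$:
\begin{align*}
p_\gamma(v)&=\frac{199}{200\,|G|^4}, & f_\gamma(v)&=\frac{\gamma v}{10},\\
p_{i,\pm}(v)&=\frac{1\pm v_i/12}{1200}, & f_{i,\pm}(v)&=\frac{v}{10\,(1\pm v_i/12)} .
\end{align*}
The $p_a$ sum to one, and both $p_a$ and $p_af_a$ are affine in $v$. Consider the Markov
chain that, from position $U_t$, emits $X_{t+1}=a$ with probability $p_a(U_t)$ and moves
to $U_{t+1}=f_a(U_t)$.

Take a regular tetrahedron centered at the origin, with circumradius $6$ and inradius
$2$. Let $w_1,\dots,w_4$ be its vertices and $\lambda_1,\dots,\lambda_4$ its barycentric
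coordinates. Every $f_a$ maps it into the ball of radius $3/2$. So
\[
T_a(i,j)=p_a(w_i)\,\lambda_j(f_a(w_i))>0
\]
defines a four-state HMM, in which $T_a(i,j)$ is the probability of emitting $a$ and
moving from $i$ to $j$. Affinity gives
$\sum_i\lambda_i(v)T_a(i,j)=p_a(v)\lambda_j(f_a(v))$. By induction, the chain started at
$v$ emits the same process as the HMM started from the distribution $\lambda(v)$.

\emph{The causal states have a density.} Every $f_a$ maps the unit ball into itself,
with Lipschitz constant below $1/2$. Suppose $U_t$ has a density $\varrho$ on this ball,
and let $\mathcal{L}\varrho$ be the density of $U_{t+1}$. Shrinking by ten multiplies the
$L^2$ norm of a density by $10^{3/2}<32$. The density $\Pi_\sigma\varrho$ is bounded by
$d_0$, so its $L^2$ norm is at most $\sqrt{d_0}<1/26$. The map $f_{i,\pm}$ is injective,
with Jacobian $10^{-3}(1\pm v_i/12)^{-4}$. The six symbols $(i,\pm)$ therefore contribute
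at most $\frac6{1200}\cdot32\cdot(13/12)^3\|\varrho\|_2\le\frac14\|\varrho\|_2$. With
\eqref{eq:gap},
\[
\|\mathcal{L}\varrho\|_2\le\tfrac{32}{26}+\bigl(128\kappa+\tfrac14\bigr)\|\varrho\|_2
\le\tfrac54+\tfrac12\|\varrho\|_2 .
\]
So $\mathcal{L}$ preserves the non-empty, convex, weakly compact set of probability
densities on the unit ball with $\|\varrho\|_2\le3$. A weak limit of Ces\`aro averages is
a stationary density $\varrho$. The set $\Omega=\{\varrho>0\}$ has volume at least $1/9$,
by Cauchy--Schwarz. Each $f_\gamma$ maps $\Omega$ into itself, up to a null set.

Run the chain in this stationary regime. Then $X$ is the stationary output of the HMM,
and is ergodic because the $T_a$ are positive. The maps contract, so $U_0$ is a function
of $X^-$, and $S$ is the law of the output started from $U_0$. Conversely, $U_0$ is an
affine function of the probabilities $S((i,+))$. We may thus identify $S$ with $U_0$.

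\emph{Cells must grow.} Suppose $D^*=0$. The $p_\gamma$ are positive constants, and
subsets of $\Omega$ with vanishing probability have vanishing volume. So there are a
finite-valued $\phi$ on $\Omega$, a transition function $T$, a point $c(z)$ for each value
$z$ of $\phi$, and a \emph{bad set} of volume at most $1/2000$, such that every
$v\in\Omega$ outside the bad set satisfies
\begin{align}
&f_\gamma(v)\in\Omega\quad\text{and}\quad
 \phi(f_\gamma(v))=T(\phi(v),\gamma)\quad\text{for all }\gamma,\label{eq:good1}\\
&|c(\phi(v))-v|<1/20.\label{eq:good2}
\end{align}
For $r>0$ define
\[
A_r=\{(v,e): v\in\Omega,\ v+re\in\Omega,\ \phi(v)=\phi(v+re)\}.
\]
Call $v$ and $v+re$ the ends of such a frame. The frames with an end in the bad set have
$\mu$-measure at most $1/1000$. We claim that
\begin{equation}\label{eq:double}
\mu(A_r)\ge1/500\ \text{ and }\ r\le1/20\quad\Longrightarrow\quad\mu(A_{2r})\ge1/500 .
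\end{equation}

To see this, let $A$ consist of the frames of $A_r$ with neither end bad, so that
$\mu(A)\ge1/1000$. Fix $(v,e)\in A$. Since $|v|\le1$, under $\sigma$ the image
$(Ov+\xi,Oe)$ has density exactly $d_0$ on the set $C$ of frames $(y,e')$ with $|y|\le2$.
Hence $\Pi_\sigma1_A=d_0\,\mu(A)$ on $C$. On the other hand, $\Pi_\Gamma1_A$ vanishes
outside $\bigcup_\gamma\gamma A$, the union being over $G^4$. By \eqref{eq:gap},
\[
\mu\Bigl(C\setminus\bigcup_\gamma\gamma A\Bigr)\le\frac{16\kappa^2}{d_0^2\,\mu(A)}<10^{-2}.
\]
If $(v,e)\in A$, then \eqref{eq:good1} shows that $(\gamma v/10,Oe)\in A_{r/10}$. So
$A_{r/10}$ contains all the frames $(y,e)$ with $|y|\le1/5$, except for a set of measure
below $10^{-5}$.

Now $(y,e)\in A_{2r}$ whenever $(y+ire/10,\,e)\in A_{r/10}$ for all $i=0,\dots,19$. For
$|y|\le1/10$ and $r\le1/20$, these twenty points lie in the ball of radius $1/5$. Each map
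$(y,e)\mapsto(y+ire/10,\,e)$ preserves $\mu$. Therefore
\[
\mu(A_{2r})\ge\tfrac{4\pi}{3}\,10^{-3}-20\cdot10^{-5}>1/500,
\]
which proves \eqref{eq:double}.

Since $\phi$ has finitely many cells and translation is continuous in $L^1$, $\mu(A_r)$
tends to the volume of $\Omega$ as $r\to0$. Start from $r=2^{-n}/10$ with $n$ large, and
apply \eqref{eq:double} $n$ times. We get $\mu(A_{1/10})\ge1/500$. But by
\eqref{eq:good2}, every frame of $A_{1/10}$ has a bad end, so $\mu(A_{1/10})\le1/1000$.
This contradiction shows that $D^*>0$. The last assertion of the theorem follows from
\eqref{eq:defect}, with $\rec=0$.
\end{proof}

\section{Comparison with Previous Methods}

\subsection{Finite-State Reconstruction}

The convergence result for CSSR \cite{CSSR} needs finitely many causal states with
synchronizing words. Weinberger and Feder \cite{WF} recover finite, aperiodic
deterministic machines by minimum description length, without synchronizing words.
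D\k{e}bowski \cite{Debowski} estimates the number of states. Wieczy\'nski \cite{Wie} gives
stability bounds, and consistent estimators on prescribed classes of finite machines. On
their own ground these results say more than ours, since they recover the finite graph
exactly. Theorem \ref{thm:main} covers processes with a continuum of states, where there is
no such graph. Theorem \ref{thm:rec} shows that methods returning a finite deterministic
machine cannot be extended to converge for all HMMs.

\subsection{Prediction Without Minimality}

Conditional probabilities given the past can be estimated consistently for every ergodic
process \cite{Ornstein}. Loomis and Crutchfield \cite{LC} study the convergence of
predictive states in the weak topology, and \cite{WS} is a recent predictive-state
approach to processes with infinite memory. Convergence of forecasts, however, controls
only $\ins$. Theorem \ref{thm:rho} shows that controlling $\red$ as well is strictly harder.

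The closest antecedent of Theorem \ref{thm:main}(b) is due to Sharan, Kakade, Liang and
Valiant \cite{SKLV}. They show that the best Markov predictor of order $L$ has mean error
$O(\sqrt{I/L})$ when $I=I[X^-;X^+]$ is finite. They also learn such a predictor from one
path for finite HMMs, and give matching lower bounds for windows of fixed length. Han,
Jiang and Wu \cite{HJW} obtain faster rates for finite HMMs and renewal processes. Our bound
requires neither finite $I$ nor a parametric model nor a mixing rate.

Several of our tools are borrowed. Shifting a grid to stabilize an estimate is familiar from
replicable learning \cite{ILPS}. The stagewise construction in Theorem \ref{thm:rho} follows
the pattern of Bailey \cite{Bailey} and Ryabko \cite{Ryabko}, with Kalikow's random choice
of memory length \cite{Kalikow}. Its correlation bound is the random-subset argument found
in \cite{GP}.

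\subsection{Finite Approximations to Hidden Markov Models}

Marzen and Crutchfield \cite{MC} coarse-grain the causal states of a known HMM, and relate
the number of cells needed to a fractal dimension. Such partitions have $\red=0$, but need
not be recursive. Feng and Meng \cite{FM} bound the number of states that a deterministic
recursion needs in order to approximate an HMM. By Theorem \ref{thm:rec}, the aims of these
two lines of work cannot in general be met by the same predictor. The idea of transferring
a spectral gap from rotations to rigid motions, and of deriving a density from it, appears
in Lindenstrauss and Varj\'u's work on self-similar measures \cite{LV}. We know of no
earlier use of it to rule out finite-state approximation.

\section{Conclusion}

The minimal sufficient statistic of a weak Bernoulli process can be learned from one
realization, in linear time, with no assumption on the number of its values. The same is
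true of every ergodic HMM with countably many hidden states. The guarantee cannot be
extended to all $\rho$-mixing or very weak Bernoulli processes. Recursion is a separate
matter, governed by a number $D^*$ that belongs to the process. CSRR attains this number,
and it can be positive for a four-state HMM. Our guarantees are asymptotic: the grid is
refined very slowly, and we make no claim about performance at practical sample sizes.

We leave two problems open. (1) Which HMMs have $D^*=0$? Our example has a very large
alphabet and specially chosen transitions. We do not know whether $D^*>0$ can happen with
two hidden states, or how common it is. (2) When $D^*=0$, Phase III makes the recursion fail
with vanishing probability. It would be useful to know when this can be improved to an exact
recursion without giving up minimality.

\end{document}
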